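# Larger Convergence Balls and Order $2m+1$ under First-Derivative Conditions for Newton–Jarratt-like Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $(m+1)$-step Newton–Jarratt-like method of Sharma and Kumar has order $2m+1$ for smooth systems. Argyros, Shakhno and Shakhov studied it in Banach spaces under conditions on the first derivative, and obtained a convergence radius and a linear error bound. For continuously differentiable operators, we prove a local theorem that contains theirs and can be used with their center condition alone. Suppose that the normalized derivative is $L$-Lipschitz on the ball in question. Then the radius is at least $0.35/L$ for every $m$, and at least $0.435/L$ for $m=2$. The earlier theorem gives at most $0.25/L$ from the same data, and no radius valid for this class can reach $0.5/L$. If, in addition, the derivative is affine along rays from the solution up to a quadratic error, the full order $2m+1$ holds, even when no second derivative exists. Within the Lipschitz class, this condition is necessary and sufficient for a cubic first stage and an accelerator with quadratic contraction factor. Finally, for a Lipschitz derivative we prove semi-local convergence for every $m$ when the Kantorovich number is at most $4/9$. No constant above $1/2$ is possible.

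**Keywords:** Newton–Jarratt-like methods; radius of convergence; order of convergence; semi-local convergence

**MSC:** 65J15; 65H10; 47J25

## 1. Introduction

Let $B_0$ and $B$ be Banach spaces, let $D\subset B_0$ be open, and let $F:D\to B$ be continuously Fréchet differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1}$$

For Newton's method with an $L$-Lipschitz normalized derivative, the best constants are known. The local radius is $2/(3L)$ [1], and the semi-local criterion is Kantorovich's $h\le 1/2$ [2]. Much less is known for multi-step methods that reuse one factorization of the derivative.

Sharma and Kumar [3] introduced such a method. For $m\ge2$ and $n=0,1,\dots$, it reads

$$\begin{aligned}
y_n^{(0)}&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad A_n=F'(x_n)^{-1}F'(y_n^{(0)}),\\
y_n^{(1)}&=y_n^{(0)}-\tfrac1{12}(13I-9A_n)F'(x_n)^{-1}F(x_n),\\
y_n^{(j)}&=y_n^{(j-1)}-\tfrac12(5I-3A_n)F'(x_n)^{-1}F(y_n^{(j-1)}),\quad j=2,\dots,m,\\
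x_{n+1}&=y_n^{(m)}.
\end{aligned}\tag{2}$$

Dropping $n$ and writing $s=-F'(x)^{-1}F(x)$ and $K=\frac32(I-A)$, we have

$$y^{(0)}=x+\tfrac23s,\qquad y^{(1)}=x+s+\tfrac12Ks,\qquad y^{(j+1)}=y^{(j)}-(I+K)F'(x)^{-1}F(y^{(j)})\quad(j\ge1).\tag{3}$$

Thus $y^{(1)}$ is a Chebyshev step in which a difference of first derivatives replaces $F''$, an idea used in [4]. We call the last formula in (3) the accelerator.

The order $2m+1$ was proved in [3] by Taylor expansion in finite dimensions. Argyros, Shakhno and Shakhov [5] gave a Banach space analysis that uses only $F'$, and theirs is the closest earlier work. For other Jarratt-like methods, of orders four and six, the order has been obtained from derivatives up to the third [6,7].

**Motivation**

$(P_1)$ The local theorem of [5] needs both a center condition and a two-point condition on $F'$.

$(P_2)$ It is not known how far its radius is from the best possible one.

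$(P_3)$ Its error bound is linear, so the order $2m+1$ still rests on higher derivatives.

$(P_4)$ The semi-local theorem of [5] assumes that a majorizing sequence is bounded, and gives no explicit test for this (see Remark 3).

**Novelty**

$(P_1)'$ Theorem 1 makes the two-point condition optional. When both conditions hold, its radius is never smaller than that of [5] (Proposition 1).

$(P_2)'$ For an $L$-Lipschitz normalized derivative, the best radius lies in $[0.35/L,\,0.5/L)$ for each $m$. The best radius valid for all $m$ lies in $[0.35/L,\,0.423/L]$ (Corollary 1 and Proposition 2).

$(P_3)'$ For a Lipschitz derivative that is affine along rays from $x^*$ up to $O(\|x-x^*\|^p)$, $1\le p\le2$, the order is at least $1+mp$. This exponent is sharp (Theorem 2 and Proposition 3). Theorem 3 gives a converse, for $p>1$, in terms of the substeps.

$(P_4)'$ For a Lipschitz derivative, $h\le4/9$ guarantees convergence for every $m$ (Theorem 4).

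The gains come from two cancellations that are lost when the terms of (2) are bounded separately. The leading error of $y^{(1)}$ is that of the classical two-point Radau quadrature rule. The leading error of the accelerator is that of linear extrapolation of $F'$ to $x^*$.

Section 2 contains the local analysis and Section 3 the semi-local analysis. Examples follow in Section 4, and conclusions in Section 5.

## 2. Local Convergence

We write $S(x,R)$ and $S[x,R]$ for open and closed balls, and $e_n=\|x_n-x^*\|$. Suppose:

$(C_1)$ $F(x^*)=0$ and $S(x^*,R)\subset D$. There are an invertible $M\in L(B_0,B)$ and a nondecreasing $w_0:[0,\infty)\to[0,\infty)$ such that
$$\|M^{-1}(F'(u)-M)\|\le w_0(\|u-x^*\|),\qquad u\in S(x^*,R).$$

$(C_2)$ There is a nondecreasing $w:[0,\infty)\to[0,\infty]$ such that
$$\|M^{-1}(F'(u)-F'(v))\|\le w(\|u-v\|),\qquad u,v\in S(x^*,R).$$

The choice $w\equiv\infty$ is allowed, so $(C_2)$ is not a restriction.

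Put $\Omega(d,a,b)=\min\{w(d),\,w_0(a)+w_0(b)\}$. For $t\ge0$ with $w_0(t)<1$, define the following functions of $t$:

$$\begin{aligned}
\beta&=\frac1{1-w_0(t)},\qquad \zeta=\beta t\int_0^1\Omega((1-\theta)t,t,\theta t)\,d\theta,\\
\rho_0&=\tfrac13(t+2\zeta),\qquad \kappa=\Omega\big(\tfrac23(t+\zeta),t,\rho_0\big),\\
\mu&=\int_{3/4}^1\Omega((1-\theta)t,t,\theta t)\,d\theta+\int_0^{3/4}\Omega\big(|\theta-\tfrac13|t+\tfrac23\zeta,\rho_0,\theta t\big)\,d\theta,\\
\lambda(t,\rho)&=\beta\Big[\tfrac12\kappa+\int_0^1\Omega(\rho_0+\theta\rho,\rho_0,\theta\rho)\,d\theta\Big]+\tfrac32\beta^2\kappa\int_0^1\Omega(t+\theta\rho,t,\theta\rho)\,d\theta,\\
\rho_1&=\beta\big(\mu t+\tfrac34\kappa\zeta\big),\qquad \rho_{j+1}=\lambda(t,\rho_j)\rho_j\quad(j\ge1).
\end{aligned}\tag{4}$$

Call $t\in(0,R)$ *admissible* if

$$w_0(t)<1\quad\text{and}\quad\rho_j(t)<t\quad\text{for } j=0,\dots,m.\tag{5}$$

Let $r$ be the supremum of the admissible numbers, with $r=0$ if there are none. The function $\lambda$ is nondecreasing in both arguments, and each $\rho_j(t)/t$ is nondecreasing. Hence every positive number below an admissible one is admissible.

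The method is unchanged by a translation, or when $F$ is replaced by $M^{-1}F$. In the proofs of this section we therefore take $x^*=0$ and $M=I$. For one iteration starting at $x$, put

$$J=F'(x),\qquad C=F'(y^{(0)}),\qquad z=x+s,\qquad P(y)=\int_0^1F'(\theta y)\,d\theta .$$

Then $F(y)=P(y)y$ and $K=\frac32J^{-1}(J-C)$. For a linear operator $X$, let $T(X)=I-(I+K)J^{-1}X$. The accelerator becomes $y^{(j+1)}=T(P(y^{(j)}))\,y^{(j)}$.

**Lemma 1.** *If $J$ is invertible and $x,y^{(0)}\in S(0,R)$, then*

$$z=J^{-1}(J-P(x))x,\qquad y^{(0)}=\tfrac13x+\tfrac23z,\tag{6}$$

$$y^{(1)}=J^{-1}Qx+\tfrac12Kz,\qquad\text{where } Q=\tfrac14J+\tfrac34C-P(x),\tag{7}$$

$$T(X)=J^{-1}\big(\tfrac32C-\tfrac12J-X\big)+KJ^{-1}(J-X).\tag{8}$$

*The identities (6) do not require $y^{(0)}\in S(0,R)$.*

**Proof.** Formula (6) follows from $s=-J^{-1}P(x)x=z-x$. For (7), write $y^{(1)}=z-\frac12Kx+\frac12Kz$, and substitute (6) and $\frac12K=\frac34J^{-1}(J-C)$ in the first two terms. Formula (8) follows from $J^{-1}(\frac32C-\frac12J)=I-K$. □

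**Theorem 1.** *Suppose $(C_1)$ and $(C_2)$ hold and $e_0$ is admissible, as it is when $0<e_0<r$. Then method (2) is well defined, all its points lie in $S[x^*,e_0]$, and*

$$\|y_n^{(j)}-x^*\|\le\rho_j(e_n)\quad(0\le j\le m),\qquad e_{n+1}\le\rho_m(e_n)\le c\,e_n,\tag{9}$$

*where $c=\rho_m(e_0)/e_0<1$. In particular, $x_n\to x^*$.*

**Proof.** If $u,v\in S(0,R)$ satisfy $\|u-v\|\le d$, $\|u\|\le a$ and $\|v\|\le b$, then

$$\|F'(u)-F'(v)\|\le\Omega(d,a,b).\tag{10}$$

Let $t=\|x\|$ be admissible. The Banach lemma gives $\|J^{-1}\|\le\beta$. By (6) and (10), $\|z\|\le\zeta$ and $\|y^{(0)}\|\le\rho_0<t$. Moreover,

$$\|x-y^{(0)}\|\le\tfrac23(t+\zeta),\qquad\|y^{(0)}-\theta x\|\le|\theta-\tfrac13|t+\tfrac23\zeta .$$

The first bound gives $\|J-C\|\le\kappa$ and $\|K\|\le\frac32\beta\kappa$. The second, together with

$$Q=\int_{3/4}^1(J-F'(\theta x))\,d\theta+\int_0^{3/4}(C-F'(\theta x))\,d\theta,$$

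gives $\|Q\|\le\mu$. Hence $\|y^{(1)}\|\le\rho_1<t$ by (7).

For $y\in S(0,R)$ we have

$$\tfrac32C-\tfrac12J-P(y)=\tfrac12(C-J)+\int_0^1(C-F'(\theta y))\,d\theta,\qquad J-P(y)=\int_0^1(J-F'(\theta y))\,d\theta .$$

So (8) and (10) yield

$$\|T(P(y))\|\le\lambda(t,\|y\|).\tag{11}$$

Induction on $j$ now gives $\|y^{(j)}\|\le\rho_j(t)<t$ for $j\le m$.

The next iterate is therefore either $x^*$, where the method stays, or a point whose norm is smaller and admissible. Induction on $n$ and the monotonicity of $\rho_m(t)/t$ prove (9). □

To compare this with [5], we recall its local conditions. They provide functions $w_0,w,g_0,\dots,g_m$ and a radius $\hat r$. Conditions $(C_1)$ and $(C_2)$ hold with $R=\hat r$, where $w$ is extended by $\infty$ outside its domain. On $(0,\hat r)$ one has $w_0<1$ and $g_j<1$.

Let $W(t)=\int_0^1w_0(\theta t)\,d\theta$, and let $\bar w^{(j)}$ denote either $w((1+g_j)t)$ or $w_0(t)+w_0(g_jt)$. The definitions in [5] give directly

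$$\begin{gathered}
g_0\ge\tfrac13+\beta\int_0^1w(\theta t)\,d\theta,\qquad g_1=\beta W(t)+\beta^2\bar w^{(0)}(1+W(t)),\\
g_{j+1}\ge\Big[\beta\bar w^{(j)}+\tfrac32\beta^2\bar w^{(0)}(1+W(g_jt))\Big]g_j\quad(j\ge1).
\end{gathered}\tag{12}$$

**Proposition 1.** *Under the local conditions of [5], $\rho_j(t)\le g_j(t)t$ for $0<t<\hat r$ and $0\le j\le m$. Hence $r\ge\hat r$.*

**Proof.** We have $\rho_0\le t/3+\zeta\le g_0t<t$. Thus $\frac23(t+\zeta)\le(1+g_0)t$, and $\kappa\le\bar w^{(0)}$ for either choice of $\bar w^{(0)}$. Also
$$t+\zeta\le t+\beta t(w_0(t)+W(t))=\beta t(1+W(t)).$$

In the definition of $\mu$, the first integral is at most $\frac14\bar w^{(0)}+W(t)$, and the second integrand is at most $\kappa$. Therefore
$$\rho_1\le\beta W(t)t+\beta\bar w^{(0)}(t+\zeta)\le g_1t.$$

Finally, if $\rho_j\le g_jt$, then
$$\lambda(t,\rho_j)\le\beta\bar w^{(j)}+\tfrac32\beta^2\kappa\Big[\tfrac13(1-w_0(t))+w_0(t)+W(g_jt)\Big].$$
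This does not exceed the bracket in (12), so $\rho_{j+1}\le g_{j+1}t$. □

Theorem 1 gives explicit radii that do not shrink as $m$ grows.

**Corollary 1.** *Suppose $(C_1)$ and $(C_2)$ hold and $e_0<R$. Method (2) is well defined and converges to $x^*$ in each of the following cases.*

(a) *$w_0(e_0)<1/6$, with any $w$. Then $e_{n+1}\le(6w_0(e_n))^me_n$.*

(b) *$w_0(t)=L_0t$, with any $w$, and $e_0<r_*=1/(4L_0)$.*

(c) *$w_0(t)=w(t)=Lt$ and $e_0<r_*=0.35/L$. For $m=2$ one may take $r_*=0.435/L$.*

*In cases* (b) *and* (c), *$e_{n+1}\le(e_n/r_*)^me_n$.*

**Proof.** (a) Let $a=w_0(t)<1/6$. Then $\beta\le\frac65$, $\zeta\le\frac25t$, $\rho_0\le\frac35t$ and $\kappa,\mu\le2a$. Hence $\rho_1\le6at$, and $\lambda(t,\rho)\le3\beta a+6\beta^2a^2\le6a$ for $\rho\le t$. Theorem 1 applies.

In (b) we may take $w\equiv\infty$. By scaling, let $L_0=1$ in (b) and $L=1$ in (c). In both cases
$$\lambda(t,\rho)=\beta\big(\tfrac12\kappa+\rho_0+\tfrac12\rho\big)+\tfrac32\beta^2\kappa\big(t+\tfrac12\rho\big).$$
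The other functions are

$$\begin{aligned}
\text{(b)}\quad&\zeta=\tfrac32\beta t^2,&&\kappa=t+\rho_0,&&\mu=\tfrac34\kappa;\\
\text{(c)}\quad&\zeta=\tfrac12\beta t^2,&&\kappa=\tfrac23(t+\zeta),&&\mu=\tfrac{25}{144}t+\tfrac12\zeta .
\end{aligned}$$

Their values at $t=r_*$ are as follows, with decimals rounded upward.

| Case | $t$ | $\zeta$ | $\rho_0$ | $\kappa$ | $\mu$ | $\rho_1$ | $\lambda(t,\rho_1)$ |
|---|---|---|---|---|---|---|---|
| (b) | $1/4$ | $1/8$ | $1/6$ | $5/12$ | $5/16$ | $5/32$ | $31/32$ |
| (c) | 0.35 | 0.0943 | 0.1795 | 0.2962 | 0.1079 | 0.0903 | 0.989 |
| (c), $m=2$ | 0.435 | 0.1675 | 0.2567 | 0.4017 | 0.1593 | 0.2119 | 2.019 |

In the first two rows $\lambda(t,\rho_1)<1$, so $\rho_j\le\rho_1<t$ for all $j\ge1$. In the last row $\rho_2<0.428<t$. Thus (5) holds at $r_*$. The formulas also show that $\rho_m(t)/t^{m+1}$ is nondecreasing, which gives the error bound. □

The next result limits any further improvement of (c).

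**Proposition 2.** *Let $F(x)=x-x^2/2$ on $\mathbb R$, so that $x^*=0$ and $L=1$. Put $\xi=1-1/\sqrt3=0.4226\ldots$. For every $m\ge2$ there is $\xi_m\in(\xi,1/2)$ such that method (2) started at $\xi_m$ gives $x_n=\xi_m$ for all $n$. Moreover, $\xi_m\to\xi$ as $m\to\infty$.*

**Proof.** For $x\in[\xi,1/2]$, put $k=F(x)/(1-x)^2\in[1,3/2]$ and $\gamma=(k-1)/(1-x)\in[0,1]$. Then $K=-k$, and

$$y^{(1)}=x-(1-x)k(1-k/2)\in(0,x),\qquad y^{(j+1)}=y^{(j)}+\gamma F(y^{(j)}).$$

At $x=\xi$ we have $\gamma=0$, so $y^{(m)}=y^{(1)}<x$.

For $x>\xi$, the map $y\mapsto y+\gamma F(y)$ is increasing on $[0,2]$, fixes the endpoints, and exceeds $y$ between them. Hence $y^{(j)}$ increases to $2$. At $x=1/2$ we find $y^{(1)}=5/16$ and $y^{(m)}\ge y^{(2)}=295/512>x$.

By continuity, $y^{(m)}(x)=x$ has a smallest root $\xi_m$ in $(\xi,1/2)$. For each fixed $x\in(\xi,1/2]$ we have $y^{(m)}(x)>x$ for large $m$, and then $\xi_m<x$. □

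We turn to the order of convergence. Suppose:

$(C_3)$ Conditions $(C_1)$ and $(C_2)$ hold with $M=F'(x^*)$ and $w_0(t)=w(t)=Lt$, where $L>0$.

For $0\le t<R$, measure how far $F'$ is from being affine along rays by

$$\sigma(t)=\sup_{\|e\|\le t,\ 0\le\theta\le1}\big\|M^{-1}\big(F'(x^*+\theta e)-\theta F'(x^*+e)-(1-\theta)M\big)\big\|.$$

Condition $(C_3)$ alone gives $\sigma(t)\le Lt/2$. A Lipschitz second derivative gives $\sigma(t)=O(t^2)$. However, $\sigma$ can vanish identically when $F''(x^*)$ does not exist (Example 2).

**Theorem 2.** *Suppose $(C_3)$ holds and $e_0<\min\{R,\,0.35/L\}$. Then, for all $n$,*

$$e_{n+1}\le\big(4\sigma(e_n)+5L^2e_n^2\big)^m\,e_n.\tag{13}$$

*If $\sigma(t)=O(t^p)$ with $1\le p\le2$, the Q-order is at least $1+mp$. For $p=2$ this is $2m+1$.*

**Proof.** Scale so that $L=1$. Let $t=\|x\|\le e_0$ and $\sigma=\sigma(t)$. The formulas for case (c) give

$$\beta\le1.54,\qquad\|z\|\le\zeta\le0.77t^2,\qquad\|K\|\le\beta(t+\zeta)\le1.96t,\qquad\|(I+K)J^{-1}\|\le2.6.$$

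Put $\Delta(\theta)=F'(\theta x)-\theta J-(1-\theta)I$ and $V=C-F'(x/3)$. Then $\|\Delta(\theta)\|\le\sigma$, and $\|V\|\le\frac23\zeta$ by (6). The affine parts cancel in both of the following expressions:

$$Q=\tfrac34V+\tfrac34\Delta(\tfrac13)-\int_0^1\Delta(\theta)\,d\theta,\qquad\tfrac32C-\tfrac12J-I=\tfrac32V+\tfrac32\Delta(\tfrac13).\tag{14}$$

Hence (7) and (8) give

$$\|y^{(1)}\|\le\beta\big(\tfrac74\sigma+\tfrac12\zeta\big)t+\tfrac12\|K\|\zeta\le(2.7\sigma+1.35t^2)\,t,\tag{15}$$

$$\|T(I)\|\le\beta\big(\tfrac32\sigma+\zeta\big)+\|K\|\beta t\le2.31\sigma+4.21t^2.\tag{16}$$

By (11) and the second row of the table, $\|y^{(j)}\|\le\|y^{(1)}\|$ for $j\ge1$. Also $T(P(y))=T(I)-(I+K)J^{-1}(P(y)-I)$ and $\|P(y)-I\|\le\|y\|/2$. Since $t\le0.35$, it follows that

$$\|T(P(y^{(j)}))\|\le2.31\sigma+4.21t^2+0.455\,(2.7\sigma+1.35t^2)\le4\sigma+5t^2 .$$

Applying this $m-1$ times, starting from (15), proves (13). □

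The operator $I-(I+K)F'(x)^{-1}F'(x^*)$ is the derivative at $x^*$ of the accelerator, viewed as a map of $y$. Its norm is the contraction factor of one further substep near $x^*$. The next theorem shows that the condition on $\sigma$ is exactly what the substeps need.

**Theorem 3.** *Suppose $(C_3)$ holds and $1<p\le2$. The following are equivalent.*

(i) *$\sigma(t)=O(t^p)$ as $t\to0$.*

(ii) *$M^{-1}F'(x^*+e)=I+\Lambda(e)+O(\|e\|^p)$ as $e\to0$, where $\Lambda$ is an operator-valued map defined near $0$ with $\Lambda(\theta e)=\theta\Lambda(e)$ for $0\le\theta\le1$. The map $\Lambda$ need not be linear.*

(iii) *As $x\to x^*$,*
$$\|y^{(1)}-x^*\|=O(\|x-x^*\|^{1+p})\quad\text{and}\quad\|I-(I+K)F'(x)^{-1}F'(x^*)\|=O(\|x-x^*\|^p).$$

**Proof.** Substituting (ii) into the definition of $\sigma$ gives (i). Estimates (15) and (16) show that (i) implies (iii).

Assume (iii). Put $N(u)=F(u)-u$, $G=N'$ and $t=\|x\|$. By $(C_3)$, the operators $K$ and $J-I$ are $O(t)$, while $z$ and $V$ are $O(t^2)$. Since $p\le2$, identities (8) and (7) turn (iii) into

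$$3G(x/3)-G(x)=O(t^p),\qquad\tfrac14G(x)x+\tfrac34G(x/3)x-N(x)=O(t^{1+p}).\tag{17}$$

Together these give $G(x)x-2N(x)=O(t^{1+p})$.

On a small ball about $0$, define $N_\theta(x)=\theta^{-2}N(\theta x)$ for $0<\theta\le1$. Then

$$\partial_\theta N_\theta(x)=\theta^{-3}\big[G(\theta x)\theta x-2N(\theta x)\big]=O(\theta^{p-2}t^{1+p}).$$

This bound is integrable in $\theta$ because $p>1$. So $N_\theta$ converges uniformly, as $\theta\to0$, to a map $N_0$ with $N_0(ax)=a^2N_0(x)$ for $0<a\le1$.

The derivative of $N_{3^{-k}}$ at $x$ is $3^kG(3^{-k}x)$. By the first relation in (17), consecutive terms of this sequence differ by $O(3^{-k(p-1)}t^p)$. These derivatives therefore converge uniformly to a map $\Lambda$ with $\Lambda(x)-G(x)=O(t^p)$.

Consequently $N_0$ is differentiable and $N_0'=\Lambda$. Differentiating $N_0(ax)=a^2N_0(x)$ in $x$ gives $\Lambda(ax)=a\Lambda(x)$. As $\Lambda(0)=0$, this proves (ii). □

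**Proposition 3.** *For every $p\in[1,2]$ there is a real function satisfying $(C_3)$ at $x^*=0$, with $\sigma(t)=O(t^p)$, such that $\limsup_{x\to0}|y^{(m)}|/|x|^{1+mp}>0$ for every $m$.*

**Proof.** We use (7) and (8), and write $T_j=T(P(y^{(j)}))$ for $j\ge1$.

For $1<p<2$, take $F(x)=x+x|x|^p$. Then

$$y^{(1)}=(\varphi(p)+o(1))\,x|x|^p,\qquad T_j\sim\tfrac12(1+p)(3^{1-p}-1)|x|^p,$$

where $\varphi(p)=\frac14(1+p)(1+3^{1-p})-1$. The function $\varphi$ vanishes at $0$, $1$ and $2$, and $\varphi''$ has only one real zero. By Rolle's theorem, $\varphi(p)\ne0$.

For $p=2$, take $F(x)=x-x^2/2$. Then $y^{(1)}\sim x^3/2$ and $T_j\sim3x^2/2$.

For $p=1$, take $F(x)=x+x^2\sin(\pi\log_3|x|)$ with $F(0)=0$. Its derivative is Lipschitz. At $x=3^{1/2-2k}$ we have $F'(x)=1+2x$, $F'(x/3)=1-\frac23x$ and $P(x)=1+x$. Hence $y^{(1)}\sim-x^2$ and $T_j\sim-2x$ as $k\to\infty$.

In each case, $y^{(m)}=T_{m-1}\cdots T_1y^{(1)}$ gives the claim. □

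**Remark 1.** Expansions like (ii) are familiar from semismooth Newton theory [8], where they are imposed on $F$ rather than on $F'$. Theorem 3 characterizes the two substep estimates. It does not exclude accidental higher accuracy of $y^{(m)}$ for a particular $F$.

## 3. Semi-Local Convergence

We no longer assume that a solution exists. Suppose:

$(H_1)$ $F'(x_0)$ is invertible, $S(x_0,1/L)\subset D$ for some $L>0$, and
$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|,\qquad u,v\in S(x_0,1/L).$$

$(H_2)$ The Kantorovich number satisfies $h_0=L\|F'(x_0)^{-1}F(x_0)\|\le4/9$.

As in Kantorovich's argument [2] and the recurrence relations of Candela and Marquina [9], we renormalize after each iteration. One iteration will be majorized by the following polynomials in $h$:

$$\begin{aligned}
\alpha_1&=h+\tfrac12h^2,& b_1&=\tfrac{25}{144}h^2+\tfrac12h^3+\tfrac18h^4,\\
\alpha_{j+1}&=h+\tfrac12\alpha_j^2+hb_j,\qquad& b_{j+1}&=\Big[(1+h)\frac{\alpha_j+\alpha_{j+1}}2-\frac h3\Big]b_j.
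\end{aligned}\tag{18}$$

**Lemma 2.** *Let $h=4q/9$ with $0\le q\le1$. Then, for all $j\ge1$,*

$$\alpha_j\le0.72,\qquad\frac{b_j}{(1-\alpha_j)^2}\le\frac49\cdot0.96\,q^{j+1}.$$

**Proof.** By induction, $\alpha_j-h$ and $b_j$ have nonnegative coefficients and are divisible by $h^2$ and $h^{j+1}$, respectively. Hence $\alpha_j(h)\le\alpha_j(4/9)$ and $b_j(h)\le q^{j+1}b_j(4/9)$. It suffices to take $h=4/9$. Successive use of (18) gives the following upper bounds.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha_j$ | 0.5433 | 0.6290 | 0.6681 | 0.6881 | 0.6982 |
| $b_j$ | 0.0831 | 0.0581 | 0.0459 | 0.0382 | 0.0326 |
| $b_j/(1-\alpha_j)^2$ | 0.399 | 0.423 | 0.417 | 0.393 | 0.358 |

Suppose $\alpha_j\le0.72$ and $b_j\le0.0326$. Then $\alpha_{j+1}<0.719$, and $b_{j+1}\le(\frac{13}9\cdot0.72-\frac4{27})b_j\le0.9\,b_j$. So these two bounds hold for all $j\ge5$, and for such $j$ the quotient is at most $0.0326/0.28^2<0.416$. Finally, $0.423<\frac49\cdot0.96$. □

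**Theorem 4.** *Suppose $(H_1)$ and $(H_2)$ hold. Then (1) has exactly one solution $x^*$ in $S(x_0,1/L)$. For every $m\ge2$, method (2) is well defined, all its points lie in this ball, and*

$$\|x_n-x^*\|\le\frac{2q_n}{3L},\qquad\text{where } q_0=\tfrac94h_0,\quad q_{n+1}=0.96\,q_n^{m+1}.\tag{19}$$

*In particular, $x_n\to x^*$ with R-order at least $m+1$.*

**Proof.** We show by induction that $F'(x_n)$ is invertible and that some $\ell_n\ge L$ has these properties:

- $S(x_n,1/\ell_n)\subset S(x_0,1/L)$;
- $F'(x_n)^{-1}F'$ is $\ell_n$-Lipschitz on $S(x_0,1/L)$;
- $\ell_n\|F'(x_n)^{-1}F(x_n)\|\le4q_n/9$.

This holds for $n=0$ with $\ell_0=L$. Assume it for $n$, and put $h=4q_n/9\le4/9$. On the unit ball define

$$\widetilde F(u)=\ell_nF'(x_n)^{-1}F(x_n+u/\ell_n),\qquad\Phi(u)=u-\widetilde F(u).$$

The method commutes with this change of variables, so we study one iteration for $\widetilde F$ starting at $0$. Here $\Phi'(0)=0$, $\Phi'$ is $1$-Lipschitz, $s=\Phi(0)$ and $K=\frac32\Phi'(\frac23s)$. Thus $\|s\|\le h$ and $\|K\|\le h$.

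Put $f_j=\Phi(y^{(j)})-y^{(j)}=-\widetilde F(y^{(j)})$. We claim that

$$\|y^{(j)}-s\|\le\alpha_j-h,\qquad\|f_j\|\le b_j\qquad(j\ge1).\tag{20}$$

The first bound implies $\|y^{(j)}\|\le\alpha_j\le0.72$, so the points stay in the unit ball.

For $j=1$ we have $\|y^{(1)}-s\|=\frac12\|Ks\|\le h^2/2$, and

$$f_1=\Phi(y^{(1)})-\Phi(s)+\Big[\int_0^{1/4}\Phi'(\theta s)\,d\theta+\int_{1/4}^1\big(\Phi'(\theta s)-\Phi'(\tfrac23s)\big)\,d\theta\Big]s.$$

The difference $\Phi(y^{(1)})-\Phi(s)$ has norm at most $h^3/2+h^4/8$. The bracket has norm at most $(\frac1{32}+\frac{25}{288}+\frac1{18})h=\frac{25}{144}h$. This proves (20) for $j=1$.

Assume (20) for $j$. Since $y^{(j+1)}=\Phi(y^{(j)})+Kf_j$, we get
$$\|y^{(j+1)}-s\|\le\tfrac12\alpha_j^2+hb_j=\alpha_{j+1}-h.$$

Let $U$ be the mean of $\Phi'$ over the segment from $y^{(j)}$ to $y^{(j+1)}$, and let $\bar\alpha=(\alpha_j+\alpha_{j+1})/2$. Then $\|U\|\le\bar\alpha$ and $\|U-\Phi'(\frac23s)\|\le\bar\alpha-\frac23h$. As $y^{(j+1)}-y^{(j)}=(I+K)f_j$,

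$$f_{j+1}=\big[U(I+K)-K\big]f_j=\Big[\big(U-\Phi'(\tfrac23s)\big)-\tfrac12\Phi'(\tfrac23s)+UK\Big]f_j .$$

The last bracket has norm at most $\bar\alpha-\frac23h+\frac13h+h\bar\alpha$. Hence $\|f_{j+1}\|\le b_{j+1}$, and (20) follows.

By the Banach lemma, $\|\widetilde F'(y^{(m)})^{-1}\|\le1/(1-\alpha_m)$. So $F'(x_{n+1})$ is invertible, and $\ell_{n+1}=\ell_n/(1-\alpha_m)$ has the required Lipschitz property. The balls are nested because
$$\|x_{n+1}-x_n\|\le\alpha_m/\ell_n=1/\ell_n-1/\ell_{n+1}.$$
Lemma 2 gives
$$\ell_{n+1}\|F'(x_{n+1})^{-1}F(x_{n+1})\|\le\frac{b_m}{(1-\alpha_m)^2}\le\frac49q_{n+1}.$$
This completes the induction.

At each stage, $\Phi$ maps $S[0,3h/2]$ into itself, because $h+\frac98h^2\le\frac32h$. It is a contraction there, with constant at most $2/3$. Thus $F$ has a zero within $3h/(2\ell_n)\le2q_n/(3L)$ of $x_n$, and this zero lies in $S(x_n,1/\ell_n)\subset S(x_0,1/L)$.

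If $u$ and $v$ are zeros in $S(x_0,1/L)$, the mean value inequality for $I-F'(x_0)^{-1}F$ gives
$$\|u-v\|\le L\max\{\|u-x_0\|,\|v-x_0\|\}\,\|u-v\|.$$
Hence $u=v$. All the zeros found above therefore coincide, which proves (19). □

**Remark 2.** No constant larger than $1/2$ can replace $4/9$. Indeed, $F(x)=-h+x-x^2/2$ with $x_0=0$ has $L=1$ and $h_0=h$, and it has no real zero when $h>1/2$. Also, under $(H_1)$ and $(H_2)$ the operator $F'(x^*)$ is invertible, so $(C_3)$ holds near $x^*$ with a suitable constant. Theorem 2 then applies from some index onward.

**Remark 3.** In the notation of [5], let $\delta_n=b_n^{(0)}-\alpha_n^{(0)}$ for the majorizing sequence (27) of that paper. Read $\lambda_n^{(j-1)}$ there as the bound (34) on the residual at $y_n^{(j-1)}$, as its proof requires. Dropping nonnegative terms gives, in turn,
$$b_n^{(1)}-b_n^{(0)}\ge\tfrac12\delta_n,\qquad b_n^{(2)}-b_n^{(1)}\ge\tfrac12\delta_n,\qquad\xi_{n+1}\ge\tfrac32\delta_n,\qquad\delta_{n+1}\ge\delta_n.$$
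On this reading, the boundedness hypothesis of [5] can hold only when $F(x_0)=0$.

## 4. Numerical Examples

All figures in this section follow from the formulas above, except the one quoted from [5]. For $w_0(t)=w(t)=Lt$, the radii multiplied by $L$ compare as follows.

| | Radius of [5] | Corollary 1 | Upper limit (Proposition 2) |
|---|---|---|---|
| $m=2$ | $\le0.25$ | $0.435$ | $<0.5$ |
| all $m\ge2$ at once | $\le0.25$ | $0.35$ | $<0.423$ |

The first column holds because, for $L=1$, the functions of [5] satisfy $g_0(1/4)=2/3$ and $g_1(1/4)=1$. Corollary 1(b) reaches $0.25$ from the center condition alone.

**Example 1.** Example 9 of [5] concerns the map
$$F(u)=\big(e^{u_1}-1,\ \tfrac12(e-1)u_2^2+u_2,\ u_3\big)$$
on $\mathbb R^3$, with $x^*=0$. In the maximum norm, $(C_3)$ holds with $R=1/(e-1)$ and $L=e^{1/(e-1)}<1.79$. The larger of the two radii reported in [5] for $m=2$ is $0.123565$. Corollary 1 gives $0.243$ for $m=2$, and $0.195$ for every $m$.

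**Example 2.** On $C[0,1]$ with the maximum norm, let
$$F(u)(a)=u(a)+\int_0^1k(a,b)\,u(b)|u(b)|\,db-g(a),\qquad k(a,b)=\min\{a,b\}-ab.$$
Then
$$(F'(u)v)(a)=v(a)+2\int_0^1k(a,b)\,|u(b)|\,v(b)\,db.$$
Since $\max_a\int_0^1k(a,b)\,db=1/8$, we have $F'(0)=I$ and $L=1/4$. By Theorem 4, method (2) converges from $x_0=0$ for every $m$ whenever $\|g\|\le16/9$.

Now let $g=0$, so that $x^*=0$. The map $u\mapsto F'(u)-I$ is positively homogeneous, even and nonzero. Hence $F''(0)$ does not exist, while $\sigma\equiv0$. For every $\|x_0\|<1.4$, Theorem 2 gives
$$e_{n+1}\le(5/16)^m\,e_n^{2m+1}.$$

## 5. Conclusions

Keeping the cancellations in method (2) gives a local theorem that contains the one in [5] for continuously differentiable operators, and that needs only a center condition. For Lipschitz derivatives, the resulting radius is at least $70\%$ of the best possible for each $m$, and at least $87\%$ for $m=2$. In the same class, the order $2m+1$ follows from the behavior of $F'$ along rays from the solution, and $h_0\le4/9$ is a semi-local criterion valid for every $m$.

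We have not determined the exact constants. In the Lipschitz class, the best local radius valid for all $m$ lies between $0.35/L$ and $(1-1/\sqrt3)/L$. The best semi-local constant lies between $4/9$ and $1/2$.
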